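# Many Small Catastrophes: The Least Flat Tax that Destabilizes a Locked-in Technology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporary flat tax, modeled as the temperature of Q-learning, moves a homogeneous population from a wasteful technology to a cheaper one once it passes a tipping point. We ask whether several low tax pulses can replace one high pulse when costs differ across the population. We keep two technologies and linear, positive, reciprocal network effects, and the efficient technology is cheaper for everyone.

We first construct uniformly matched populations with $n$ cost types in which $O(n)$ pulses of height $O(1/n)$ end the lock-in, while any schedule with peak at most $1/(32\ln n)$ needs $\Omega(n)$ pulses. Next, for all $k$ and $R$, we construct networks of $O(k)$ markets in which any schedule whose peak is within a factor $R$ of the least sufficient level needs $2^k$ pulses. Both lower bounds concern initial states close enough to the lock-in. On networks, approximating the least sufficient level within any constant factor is PSPACE-hard. Conversely, if a level is sufficient for $n$ markets, then $(2/\varepsilon)^{O(n)}$ steps below it suffice after all costs are raised by $\varepsilon$. The corresponding gap problem is PSPACE-complete.

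## 1 Introduction

Network effects can keep a wasteful technology $W$ in use even when everybody would be better off with an alternative $S$. Leonardos, Sakos, Courcoubetis and Piliouras [11] showed that a planner can end such a lock-in without favoring either option. A flat tax acts on Q-learning agents as a temperature $T$. When $T$ passes a tipping point $T_c$, the locked-in equilibrium disappears in a fold catastrophe, and it is not restored when the tax is withdrawn.

Their mechanism is formulated for a finite sequence of tax levels, but a single rise and fall is enough. In their model, further rises would be useless, because no schedule that stays below $T_c$ leaves the lock-in. A planner may well be unable to impose a rate that high, and real populations are not homogeneous. For instance, the Proof of Work miners of [11] pay very different prices for electricity. This leads to our question.

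> *If costs differ, can many small catastrophes replace one large one? If so, how many are needed, and can the least sufficient tax level be computed?*

For a subsidy to $S$, the question has a trivial answer: the dynamics are monotone in the subsidy, so it is best to hold it at its cap. A flat tax, however, weakens whichever technology leads locally. It helps $S$ among agents who still prefer $W$ and hurts $S$ among those who have already switched. Lowering the tax can therefore be a productive step.

**Our model.** There are $n$ markets. Each plays the linear game of [11] against a weighted average of the markets it interacts with, and each has its own cost $\gamma_i\in(0,1)$ of using $W$. Interactions are reciprocal. The planner controls one temperature, common to all markets. The *least sufficient level* $T^*$ is the infimum of the caps under which she can bring all markets to $S$ from every interior state.

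**Our solution: repeated catastrophes.** Repetition can lower the required tax by an unbounded factor, even without any network structure.

**Theorem (informal statement of Theorem 1).** *There are uniformly matched populations of $n$ equal groups in which $O(n)$ pulses of height $O(1/n)$ end the lock-in. From states near the lock-in, any schedule with peak at most $1/(32\ln n)$ needs $\Omega(n)$ pulses.*

On a network, the height of a pulse can act as an instruction that the markets decode and execute.

**Theorem (informal statement of Theorem 2 and Corollaries 1 and 2).** *For all $k$ and $R$, there is a network of $O(k)$ markets in which, from states near the lock-in, any successful schedule with peak at most $RT^*$ has at least $2^k$ pulses. For each fixed $\delta\in(0,1)$, it is PSPACE-hard to approximate $T^*$ within a factor $2^{s^{1-\delta}}$, where $s$ is the bit length of the game.*

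**Robustness of findings.** The lower bounds allow arbitrary timing, so the planner may exploit transients. The schedules that we construct in Theorems 1 and 2 need no fine timing, and she may wait as long as she likes at each step. The exponential bound is also close to the worst possible if a small slack in the costs is allowed.

**Theorem (informal statement of Theorem 3).** *If a level is sufficient, then $(2/\varepsilon)^{O(n)}$ steps below it suffice after all costs are raised by $\varepsilon$. Sufficiency can be decided in polynomial space up to this slack. Under uniform matching, the number of steps and the running time are polynomial in $1/\varepsilon$ and the input length.*

**Other related work.** The use of taxation and hysteresis to select equilibria goes back to Wolpert et al. [20] and Yang, Piliouras and Basanta [21], who study $2\times2$ games. Leonardos and Piliouras [10] prove convergence of Q-learning in weighted potential games and show that exploration can cause unbounded gains or losses. Kreindler and Young [9] show that sufficiently large constant noise spreads an innovation quickly on any network. Our population model combines heterogeneous thresholds [7] with local interaction [13]. We know of no earlier bounds on the number of tax reversals or on the complexity of the least sufficient level.

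Theorem 1 is inspired by temperature ratchets for Brownian particles [17]. Theorem 2 stores pulse heights in nested hysteresis loops, as in the Preisach model [16], and avoids negation by dual-rail logic [5]. Bistable mechanical elements under a single drive are known to process information [12, 14] and to be individually addressable [15]. General games and networks are also known to compute: homotopy methods for equilibrium selection are PSPACE-complete [4], replicator dynamics can be Turing complete [1], and symmetric Hopfield nets with signed weights are universal [18]. Those results do not cover our setting, in which all interactions are positive, all agents prefer the same outcome, and a single high pulse always reaches it. Theorem 3 adapts the discretization approach to robust reachability [2, 3] to a system that becomes discontinuous at zero temperature.

**Outline.** Sections 2 and 3 define the game and the dynamics. Section 4 treats uniform matching, Section 5 treats networks, and Section 6 gives the upper bounds. The longer proofs are in Appendix A.

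## 2 Model: Population Game

Market $i\in\{1,\dots,n\}$ has capital $K_i>0$, of which a fraction $x_i$ is invested in $W$. A fraction $a_{ij}\ge0$ of its interactions are with market $j$, where $j=i$ is allowed. We assume
$$\sum_j a_{ij}=1,\qquad K_ia_{ij}=K_ja_{ji}.$$
With $A=(a_{ij})$ and costs $\gamma_i\in(0,1)$, the payoffs are
$$u_i(W,x)=(Ax)_i-\gamma_i,\qquad u_i(S,x)=1-(Ax)_i .$$
We call $(A,\gamma)$ a *game*. For $n=1$, it is the normalized linear game of [11]. *Uniform matching* means $a_{ij}=1/n$ for all $i,j$.

Both the lock-in $x=\mathbf 1$ and the efficient state $x=\mathbf 0$ are strict Nash equilibria. The latter gives every agent the highest possible payoff. Throughout, inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate.

## 3 Behavioral Model

All markets follow the Q-learning dynamics with a common control $T=T(t)\ge 0$:
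$$\dot x_i=x_i(1-x_i)\Big[2(Ax)_i-(1+\gamma_i)-T\ln\frac{x_i}{1-x_i}\Big],\qquad x(0)\in(0,1)^n. \tag{1}$$

**Definition 1.** A *schedule* is a function $T(t)\ge0$ that consists of finitely many constant *steps*, the last of which is $0$. Its *peak* is its maximum. Its number of *pulses* is the least number of intervals into which time can be divided so that, on each, $T$ is first non-decreasing and then non-increasing.

A schedule *escapes* from $x(0)$ if $x(t)\to\mathbf 0$. A level $\bar T>0$ is *sufficient* if, from every $x(0)\in(0,1)^n$, some schedule with peak at most $\bar T$ escapes. The infimum of the sufficient levels is $T^*(A,\gamma)$.

A statement holds *near the lock-in* if it holds for all interior $x(0)$ in some neighborhood of $\mathbf 1$. The neighborhood may depend on the game but not on the schedule. Any untaxed trajectory that converges to the lock-in eventually enters this neighborhood.

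### 3.1 Q-values and the effective temperature

**Notation 1.** Let $z_i=1-x_i$ be the share of $S$, let $\sigma(s)=1/(1+e^{-s})$, and let $y_i=\sigma^{-1}(z_i)$. The payoff advantage of $S$ is
$$g_i(z)=2(Az)_i-(1-\gamma_i).$$
Choose any $\theta(0)>0$. Define the effective temperature by $\dot\theta=\theta(T-\theta)$, the Q-value differences by $q=\theta y$, and a new time by $d\tau=\theta\,dt$. Primes denote derivatives in $\tau$.

**Lemma 1.**

(a) *The time $\tau$ ranges over $[0,\infty)$, and*
$$q'=g(z)-q,\qquad z_i=\sigma(q_i/\theta),\qquad \theta'=T-\theta. \tag{2}$$

(b) *Under a fixed schedule, lowering $x(0)$ or raising $\gamma$ weakly lowers $x(t)$ for all $t$.*

(c) *The set $\{q\ge0\}$ is forward invariant. A schedule escapes if and only if $q$ enters this set.*

(d) *Under a schedule with $r$ pulses, $\theta$ has at most $4r$ monotone pieces.*

*Proof.* (a) Equation (1) reads $\dot y=g(z)-Ty$, so $\dot q=\theta(g(z)-q)$. The function $\theta$ is positive and bounded, and $\frac{d}{dt}(1/\theta)\le1$. Hence $\int_0^\infty\theta\,dt=\infty$.

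(b) The derivative $\dot y_i$ is non-decreasing in $\gamma_i$ and in every $y_j$ with $j\neq i$. The claim is Kamke's comparison principle for cooperative systems [19].

(c) If $q\ge0$, then $z\ge1/2$ and $g(z)\ge\gamma>0$. This gives invariance, and it gives $\dot y\ge\gamma$ once $T=0$. The converse is immediate.

(d) Consider an interval on which $T$ is non-decreasing. By (2), once $\theta\le T$, this remains true. So $\theta$ has at most two monotone pieces there. The non-increasing case is symmetric. ∎

We use the following consequence of (2), and its reverse, without further comment. If $f'\le C-f$ from time $\tau_0$ on, then $f(\tau)\le C+(f(\tau_0)-C)e^{-(\tau-\tau_0)}$.

### 3.2 Equal costs

For $n=1$, Theorem 1 of [11] provides a tipping point $T_c(\gamma)\in(0,1/2)$ with two properties. For $0<T<T_c(\gamma)$, there is a steady state in $(1/2,1)$. For $T>T_c(\gamma)$, all interior trajectories converge to a steady state below $1/2$. This gives the baseline for our question.

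**Proposition 1.** *A single pulse of any height above $T_c(\min_i\gamma_i)$ escapes, if it is held long enough. No level below $T_c(\max_i\gamma_i)$ is sufficient. In particular, repeated pulses do not lower the required peak when all costs are equal.*

*Proof.* With equal costs, the diagonal is invariant and carries the one-market dynamics. The first claim follows by comparison with a diagonal trajectory for the cost $\min_i\gamma_i$, using Lemma 1(b) and (c).

For the second claim, use the cost $\max_i\gamma_i$ and a steady state $x^*>1/2$ of a level $\bar T<T_c(\max_i\gamma_i)$. At $x^*$, we have $\dot x\ge0$ for every $T\le\bar T$. By comparison, the trajectory from $x^*\mathbf 1$ stays above $x^*\mathbf 1$. ∎

## 4 Analysis: A Tax Ratchet under Uniform Matching

Under uniform matching, group $i$ prefers $S$ when the overall share of $S$ exceeds its threshold $(1-\gamma_i)/2$. Adoption stalls where too few thresholds lie below the current share. The tax smooths the distribution of thresholds, which moves these bottlenecks. We choose the distribution so that every low tax level has many bottlenecks, but two particular levels have none in common.

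**Theorem 1 (Tax ratchet).** *There is a constant $C$ such that, for every sufficiently large $n$, some game with $n$ markets and uniform matching has the following properties.*

(i) *From every interior state, a schedule with at most $Cn$ pulses and peak at most $C/n$ escapes. It uses only one nonzero level.*

(ii) *Near the lock-in, every escaping schedule with peak at most $1/(32\ln n)$ has at least $n/C$ pulses.*

The proof is in Appendix A.1. In these games, a planner who uses a single pulse needs a peak that exceeds $T^*$ by a factor $\Omega(n/\ln n)$.

## 5 Catastrophe Design on Networks

Let $\Phi$ be a formula in conjunctive normal form with at most three literals per clause (a 3-CNF formula). A *walk* is a sequence of solutions of $\Phi$ in which consecutive solutions differ in one variable. Deciding whether two given solutions are joined by a walk is PSPACE-complete [6, Theorem 2.9 and Section 3.3].

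**Theorem 2 (Schedules encode walks).** *Let $\mathbf s,\mathbf f$ be solutions of a 3-CNF formula $\Phi$, and let $R\ge1$ be an integer. In time polynomial in $|\Phi|$ and $\log R$, one can construct a game $(A,\gamma)$ with $O(|\Phi|)$ markets, a level $T_\circ\in(0,1)$, and a number $\varepsilon\in(0,1-\max_i\gamma_i)$ with the following properties.*

(i) *If a walk joins $\mathbf s$ to $\mathbf f$, then $T_\circ$ is sufficient for $(A,\gamma)$.*

(ii) *Near the lock-in, for the costs $\gamma$ and also for the costs $\gamma+\varepsilon$, the following holds. If a schedule with $r$ pulses and peak at most $RT_\circ$ escapes, then $\mathbf s$ and $\mathbf f$ are joined by a walk in which each variable changes at most $4r+3$ times.*

*All data are rational, with numerators and denominators bounded by a polynomial in $R|\Phi|$.*

We describe the construction here and prove (i) and (ii) in Appendices A.2 and A.3.

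### 5.1 The markets

Delete tautological clauses. Let $\Phi$ have $v$ variables and, without loss of generality, $M\ge1$ clauses. Put $N=2v$ and list the literals as $\ell_1,\dots,\ell_N$, so that $\ell_{2i-1}$ and $\ell_{2i}$ are complementary. Let $k'$ be the index of the complement of $\ell_k$.

Let $n=O(|\Phi|)$ be the number of markets defined below, and set
$$L=(10^3nR)^2,\qquad \Omega=L^{44},\qquad T_\circ=2/\Omega,\qquad \varepsilon=L^{-47},\qquad \zeta=e^{-L/R}\le L^{-50}.$$
In this construction and its analysis, we measure $g,q,\theta$ and $T$ in units of $T_\circ$. This leaves (2) unchanged and gives
$$g_i(z)=\sum_jw_{ij}z_j-b_i,\qquad w_{ij}=\Omega a_{ij},\qquad b_i=\Omega(1-\gamma_i)/2.$$

**Notation 2.** Let $\rho(\theta)=\sigma(-1/\theta)$, with $\rho(0)=0$. This function is increasing, and $\rho(1)>1/4$. For real $\eta$ with $|\eta|\le N+2$, put
$$\rho_\eta=\frac18+\frac{\eta}{8(N+2)},$$
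and define $T_\eta\in[0,1)$ by $\rho(T_\eta)=\rho_\eta$.

We first assign each market a *forward payoff* $g^0_i$. A *gate* $[d;I]$ is a market with forward payoff
$$L^2\Big(\sum_{j\in I}z_j-d\Big)+2L.$$
Roughly, it adopts $S$ when at least $d$ of its inputs $I$ do. Its *mirror* is the gate $[\,|I|+1-d;\bar I\,]$, where $\bar I$ is obtained by exchanging barred and unbarred inputs.

| Layer | Markets | Forward payoff or gate |
|---|---|---|
| 0 | $E$ | $L^2z_E-1$ |
| 1 | $P$ | $-1$ |
| 1 | $\bar P$ | $2z_E-1$ |
| 2 | $c_j$, for $-N-1\le j\le N+1$ | $L^2(z_P-\rho_j)-2L$ |
| 2 | $\bar c_j$, for the same $j$ | $L^2(z_{\bar P}-1+\rho_j)-2L$ |
| 3 | $h_k$, for $1\le k\le N+1$ | $[2;h_k,c_k,c_{-k}]$ |
| 3 | $\bar h_k$, for the same $k$ | $[2;\bar h_k,\bar c_k,\bar c_{-k}]$ |
| 4 | $e_k$, for $1\le k\le N$ | $[4;h_k,\bar h_{k+1},c_{-k},\bar c_{1-k}]$ |
| 4 | $\bar e_k$, for the same $k$ | $[1;\bar h_k,h_{k+1},\bar c_{-k},c_{1-k}]$ |
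| 5 | $\ell_k$, for $1\le k\le N$ | $[2;\ell_k,e_k,\bar e_{k'}]$ |
| 6 | $C_i$, for $1\le i\le M$ | $[1;\text{the literals of clause }i]$ |
| 6 | $U$ | $[v;\text{the literals true in }\mathbf s]$ |
| 7 | $V$ | $[M;C_1,\dots,C_M]$ |
| 8 | $G$ | $[2;G,U,V]$ |
| 9 | $F$ | $[v+1;G,\text{the literals true in }\mathbf f]$ |

The pairs $(h_k,\bar h_k)$, $(e_k,\bar e_k)$ and $(\ell_k,\ell_{k'})$ are mirror pairs. There is one further market, the hub $H$.

### 5.2 Reciprocal interactions

A market in layer $\lambda\le8$ has capital $L^{-5\lambda}$. Put $K_F=L$ and $K_H=2L$.

If $z_j$ occurs in $g_i^0$, let $w_{ij}$ be its coefficient and put $w_{ji}=K_iw_{ij}/K_j$. For $j\ne i$, this reverse weight is at most $L^{-3}$ if $i\neq F$, and at most $L^{43}$ if $i=F$. All other weights among markets other than $H$ are zero.

For $i\neq H$, put
$$b_i=-g_i^0(0)\in[1,nL^2],\qquad w_{iH}=\Omega-\sum_{j\ne H}w_{ij}\ge0.9\,\Omega,\qquad w_{Hi}=K_iw_{iH}/K_H.$$
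Then
$$0.45\,\Omega\le w_{HF}\le0.5\,\Omega,\qquad \sum_{i\ne F,H}w_{Hi}\le \frac{n\Omega}{2L}\le0.01\,\Omega. \tag{3}$$
Finally, put $b_H=\Omega/4$, and choose $w_{HH}>0$ so that the row of $H$ sums to $\Omega$.

All rows now sum to $\Omega$, reciprocity holds, and $\gamma_i=1-2b_i/\Omega$ lies in $(0,1-\varepsilon)$. So we have defined a game, and its data have the size claimed.

Raising the costs by $\varepsilon$ adds at most $L^{-3}$ to each $g_i$. Since $nL^{-3}+\Omega\zeta+L^{-3}\le L^{-2}$, both cost vectors satisfy, for every $i\ne H$,
$$g_i\ge g_i^0\ \text{ always},\qquad g_i\le g_i^0+L^{-2}\ \text{ whenever } z_F,z_H\le\zeta. \tag{4}$$

### 5.3 The mechanism

*Phase 1: Reading the tax.* A first pulse converts $E$ to $S$. From then on, $z_P\approx\rho(\theta)$ and $z_{\bar P}\approx1-\rho(\theta)$. Thus $c_j$ detects $\theta>T_j$, and $\bar c_j$ detects $\theta<T_j$.

*Phase 2: Writing a literal.* The gates $h_j$ remember how high a pulse went. A pulse of height $T_{k+1/2}$ activates $e_k$ on its way down, which converts $\ell_k$ to $S$.

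*Phase 3: Checking the walk.* The guard $G$ can adopt $S$ only when the literals spell $\mathbf s$. It returns to $W$ if a clause is left unsatisfied.

*Phase 4: Escape.* If the literals reach $\mathbf f$ while $G$ uses $S$, then $F$ tips the hub, and the hub tips every other market.

The main difficulty is that the planner may interrupt pulses or move faster than the gates respond. Appendix A.3 shows that this does not help her: under every schedule with peak at most $RT_\circ$, changing a variable takes longer than detecting a violated clause.

**Corollary 1 (Exponentially many pulses).** *For all integers $k\ge1$ and $R\ge2$, there is a game with $O(k)$ markets in which, near the lock-in, every escaping schedule with peak at most $RT^*$ has at least $2^k$ pulses.*

*Proof.* We use a standard doubling construction; compare [6, 8]. Take $m=k+3$ counters $\nu_1,\dots,\nu_m\in\{0,\dots,4\}$. Encode each by the four variables $[\nu_i\ge j]$, $1\le j\le4$, with clauses $[\nu_i\ge j+1]\Rightarrow[\nu_i\ge j]$. Add the rules
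$$\nu_{i+1}=0\Rightarrow \nu_i=0,\qquad \nu_{i+1}=2\Rightarrow \nu_i=4,\qquad \nu_{i+1}=4\Rightarrow \nu_i=0.$$
Each rule is a clause with at most three literals. A step of a walk changes one counter by one. Let $\mathbf s=(0,\dots,0)$ and $\mathbf f=(0,\dots,0,4)$.

A walk from $\mathbf s$ to $\mathbf f$ exists by induction on $m$: run the shorter walk forward while $\nu_m=1$, and backward while $\nu_m=3$. Hence $T^*\le T_\circ$ in the game of Theorem 2.

In any walk, each trip of $\nu_{i+1}$ between $0$ and $4$ contains two such trips of $\nu_i$. So each variable of $\nu_1$ changes at least $2^{k+2}$ times. Theorem 2(ii) gives $4r+3\ge2^{k+2}$, and therefore $r\ge2^k$. ∎

## 6 Upper Bounds under Perturbed Costs

**Theorem 3 (Bounded schedules).** *Let $A$ have $d$ distinct rows, let $0<\bar T\le1$, and let $0<\varepsilon<1-\max_i\gamma_i$.*

(i) *Suppose that $\bar T$ is sufficient for $(A,\gamma)$. Then in $(A,\gamma+\varepsilon)$, from every interior state, some schedule with peak at most $\bar T$ and $(2/\varepsilon)^{O(d)}$ steps escapes.*

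(ii) *For rational data, there is an algorithm that accepts if $\bar T$ is sufficient for $(A,\gamma)$ and rejects if $\bar T$ is not sufficient for $(A,\gamma+\varepsilon)$. It can be run either in polynomial space, or in time $(2/\varepsilon)^{O(d)}$ times a polynomial in the input length.*

The proof is in Appendix A.4. The restriction $\bar T\le1$ is harmless by Proposition 1. We call the task in (ii) the *gap problem*.

**Corollary 2 (Complexity of the least sufficient level).** *The gap problem is PSPACE-complete as a promise problem. For each fixed $\delta\in(0,1)$, it is PSPACE-hard to approximate $T^*$ within a factor $2^{s^{1-\delta}}$, where $s$ is the bit length of $(A,\gamma)$.*

*Proof.* Membership is Theorem 3(ii). For hardness, apply Theorem 2. If a walk exists, then $T_\circ$ is sufficient for $\gamma$, so $T^*\le T_\circ$. If none exists, then $RT_\circ$ is sufficient for neither $\gamma$ nor $\gamma+\varepsilon$, so $T^*\ge RT_\circ$.

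Now take $R=2^{|\Phi|^a}$ for a constant integer $a$. Then $s\le|\Phi|^{a+O(1)}$, so $R$ exceeds the square of the stated factor when $a$ is large. ∎

**Remark 1.** The games in Theorems 1 and 2 contain markets with $\gamma_i$ close to $1$, that is, markets whose own lock-in is weak. Large savings over a single pulse require this, since one pulse of height $1/2$ always works and $T^*\ge T_c(\max_i\gamma_i)$. The games in Theorem 2 also use markets of very unequal sizes.

## 7 Conclusions

In a homogeneous population, the tipping point is the least tax level that ends a lock-in. With heterogeneous costs, the least level can be far below what a single pulse requires, even under uniform matching. On networks, getting close to it can take exponentially many pulses, and approximating it is PSPACE-hard. All of this occurs in games where everyone agrees on the best outcome and one high pulse reaches it.

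Our examples are worst cases. It remains open how much repetition saves for typical cost distributions, and whether Theorem 3 holds without the slack $\varepsilon$.

## A Appendix

### A.1 Omitted Proofs: Section 4

Let $\xi$ be a random variable with distribution function $\sigma$. For a function $\phi$ and $s\ge0$, write $\phi_s(p)=\mathbb E\,\phi(p-s\xi)$.

**Lemma 2.** *There are a continuous, piecewise linear, $1$-periodic function $\phi$ with mean zero and $\phi(0)\le0$, and constants $c,s_1,s_2>0$, such that for all $p$,*
$$\max\{\phi_0(p),\phi_{s_1}(p)\}\ge4c,\qquad \phi_s(p)<c/2\ \text{ for all } s\ge s_2.$$

*Proof.* Let $\omega$ be the even, $1$-periodic tent function that has integral $1$ per period and is supported within $1/12$ of the integers. Put
$$\phi(p)=1+3\omega(p)-2\omega(p-\tfrac16)-2\omega(p+\tfrac16).$$
This function is even and has mean zero. It equals $1$ wherever $\cos2\pi p\le0$. Its first cosine coefficient is
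$$a=2\big(3-4\cos\tfrac\pi3\big)\int_0^1\omega(p)\cos2\pi p\,dp>0.$$

The Fourier series of $\phi$ converges absolutely. Passing to $\phi_s$ multiplies its $k$-th coefficient by $\chi(ks)$, where
$$\chi(s)=\mathbb Ee^{2\pi i s\xi}=\frac{2\pi^2s}{\sinh(2\pi^2s)}.$$
For $k\ge2$, the ratio $\chi(ks)/\chi(s)$ is at most $1$ and tends to $0$ as $s\to\infty$. Hence $\phi_s/\chi(s)\to a\cos2\pi p$ uniformly.

The set $\{\phi\le1/2\}$ is compact modulo $1$, and $\cos2\pi p>0$ on it. So $\phi_{s_1}>0$ on this set for some large $s_1$, and compactness gives $c$. Since $\phi_s\to0$ uniformly, $s_2$ exists. A translation of $\phi$ achieves $\phi(0)\le0$. ∎

*Proof of Theorem 1.* **The game.** Let $B$ bound $|\phi|+2c$ and the Lipschitz constants of $\phi_s(p)$ in $p$ and in $s$. Put $\delta=c/(2B)$. Choose $\tau_1\ge1$ with $s_1e^{-\tau_1}\le\delta$, and put $\lambda=\delta/(B\tau_1)$. These constants do not depend on $n$, and $\lambda B<1$.

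Let $N=\lfloor\lambda cn/2\rfloor\le n$ and
$$D(v)=v+\frac\lambda N\big(\phi(Nv)-c\big).$$
The function $D$ is strictly increasing, $D(0)<0$, and $|D(v)-v|\le1/N$. Give market $i$ the threshold and cost
$$\mu_i=\min\{D^{-1}(i/n),1/4\}>0,\qquad \gamma_i=1-2\mu_i.$$
The empirical distribution function $D_n$ of the thresholds satisfies
$$D_n\ge\min\{D,1\}-1/n\ \text{ everywhere},\qquad D_n(v)\le D(v)\ \text{ for } 1/N\le v<1/4. \tag{5}$$

**Reduction to one state variable.** Here $g_i=2(\frac1n\sum_jz_j-\mu_i)$. So states of the form $q_i=2(m-\mu_i)$ keep this form under (2), with
$$m'=\frac1n\sum_j\sigma\big(2(m-\mu_j)/\theta\big)-m=\mathbb E\,D_n(m-\theta\xi/2)-m.$$
For large $n$ we have $\mu_n=1/4$. By Lemma 1(c), escape is then equivalent to $m$ reaching $1/4$. In the variables $p=Nm$ and $s=N\theta/2$,
$$p'=\lambda\big(\phi_s(p)-c\big)+N\,\mathbb E\,(D_n-D)(m-s\xi/N),\qquad s'=NT/2-s. \tag{6}$$

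**Part (i).** Suppose $m\le1/2$ and $s\le s_1$. By (5), the expectation term in (6) is at least
$$-N/n-\mathbb E(s_1|\xi|-N/4)^+,$$
which is at least $-\lambda c$ for large $n$. Hence
$$p'\ge\lambda\big(\phi_s(p)-2c\big)\qquad\text{for }p\le N/2\text{ and }s\le s_1. \tag{7}$$

We take $s(0)=s_1$ and use only the levels $0$ and $2s_1/N$, so $s\le s_1$ throughout. By Lemma 1(b), it is enough to start from a state of the above form with $m(0)$ sufficiently negative. Since $m'\ge-m$, waiting brings $p$ to at least $-1$.

Suppose that $p\ge a$ for some $a\in[-1,N/4]$. Choose $\hat s\in\{0,s_1\}$ with $\phi_{\hat s}(a)\ge4c$, and set $T=2\hat s/N$. During the next $\tau_1$ units of time, (7) gives $p\ge a-\lambda B\tau_1=a-\delta$. Afterwards, $|s-\hat s|\le\delta$. Whenever $p\in[a-\delta,a+\delta]$, we then have
$$p'\ge\lambda(4c-2B\delta-2c)=\lambda c.$$
So $p$ passes $a+\delta$ and stays above it for as long as the level is held. After $O(N)$ such steps, $p\ge N/4$, and we set $T=0$.

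**Part (ii).** Take $\theta(0)=1/(32\ln n)$ and $m(0)=0$, and let $x^\circ$ be the corresponding state. By Lemma 1(b), a schedule that escapes from some $x(0)\ge x^\circ$ also escapes from $x^\circ$. Consider such a schedule with $r$ pulses and peak at most $\theta(0)$. Then $\theta\le\theta(0)$ throughout.

Let $m\in[1/16,3/16]$. If $|\xi|\le2\ln n$, then $m-\theta\xi/2\in[1/32,7/32]$, where $D_n\le D$ by (5). Otherwise, $D_n-D\le2+|\xi|$ at that point. The expectation term in (6) is therefore at most $O(Nn^{-2}\ln n)$. For large $n$, this gives
$$p'\le\lambda\big(\phi_s(p)-c/2\big)\qquad\text{for }p\in[N/16,3N/16].$$

For $a$ in this interval, let $s[a]$ be the value of $s$ when $p$ first reaches $a$. At that time $p'\ge0$, so $\phi_{s[a]}(a)\ge c/2$. In particular, $s[a]<s_2$.

Suppose that $a+1$ also lies in the interval. Since $\phi_{s[a]}$ has mean zero, some $\tilde a\in(a,a+1]$ has $\phi_{s[a]}(\tilde a)\le0$. Comparing with $\phi_{s[\tilde a]}(\tilde a)\ge c/2$ gives $|s[\tilde a]-s[a]|\ge c/(2B)=\delta$.

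Summing over consecutive unit intervals, the total variation of $\min\{s,s_2\}$ is at least $\lfloor N/8\rfloor\delta$. By Lemma 1(d), it is at most $4rs_2$. Hence $r=\Omega(n)$. ∎

### A.2 Omitted Proofs: Theorem 2(i)

We take $\theta(0)=1$ and keep $T\le1$, so $\theta\le1$. Call a market *on* if $q_i\ge L$. In that case $z_i\ge1-\zeta$.

Call a market *driven* if $g_i\ge3L/2$. A market that is driven for long enough turns on, and it stays on while it is driven. By (4), a gate $[d;I]$ is driven whenever $d$ of its inputs are on. In particular, a gate of the form $u=[2;u,u_1,u_2]$ turns on when $u_1$ and $u_2$ are on, and it then stays on while at least one of them is on. We only need lower bounds on $q$, so we never have to check that a market is off.

**The first pulse.** Hold $T=1$. While $q_E\le L$, we have
$$q_E'\ge L^2\sigma(q_E)-1-q_E\ge1,$$
as one sees by treating $q_E\le-2$ and $q_E\ge-2$ separately. So $E$ turns on. It then drives itself and stays on forever.

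After further waiting, $q_P\ge-1-L^{-2}$ and $q_{\bar P}\ge1-L^{-2}$ hold permanently. Since $s\sigma'(s)\le1/2$ for $s\ge0$,
$$|\sigma(a/\theta)-\sigma(1/\theta)|\le|a-1|\qquad\text{for all }a\ge1/2\text{ and }\theta>0. \tag{8}$$
Hence $z_P\ge\rho(\theta)-L^{-2}$ and $z_{\bar P}\ge1-\rho(\theta)-L^{-2}$. Also, $L^2/(32(N+2))\ge4L$. It follows that $c_j$ is driven whenever $\theta\ge T_{j+1/4}$, and $\bar c_j$ is driven whenever $\theta\le T_{j-1/4}$.

**Stops.** For a half-integer $\eta$, a *stop at $\eta$* holds $T=T_\eta$ until $\theta\in[T_{\eta-1/4},T_{\eta+1/4}]$. It then continues until the markets that the argument below shows to be driven have turned on, layer by layer. A stop may be prolonged at will.

The market $c_j$ is on at the end of every stop at $\eta>j$. It stays on through the end of the next stop if that stop is also above $j$. The same holds for $\bar c_j$ and stops below $j$.

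Call $-N-3/2$ the *bottom*. At the end of a bottom stop, all $\bar c_j$, $\bar h_j$ and $\bar e_j$ are on. They remain on if $T$ is lowered to $0$ and brought back. We make a bottom stop after the first pulse.

**Pulse $k$**, for $1\le k\le N$, starts from a bottom stop. It stops at every half-integer up to $k+1/2$, and then at every half-integer down to the bottom.

We claim that every $\bar e_j$ with $j\ne k$ stays on during pulse $k$. If $j>k$, then $\bar c_j$ keeps $\bar h_j$ on, and $\bar h_j$ drives $\bar e_j$. If $j<k$, then $\bar e_j$ is driven in turn by the following markets.

- By $\bar h_j$, which $\bar c_j$ keeps on, until the end of the ascending stop at $1/2$.
- By $c_{1-j}$, from then until the end of the top stop.
- By $h_{j+1}$, from then until the end of the descending stop at $-j-1/2$. This gate turns on at the top because $j+1\le k$, and $c_{-j-1}$ keeps it on.
- By $\bar c_{-j}$, for the rest of the pulse.

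This proves the claim. Since $\bar e_{j'}$ keeps $\ell_j$ on, every literal that is on stays on, except possibly $\ell_{k'}$.

At the descending stop at $-k+1/2$, the four markets $h_k$, $\bar h_{k+1}$, $c_{-k}$ and $\bar c_{1-k}$ are on. So $e_k$ turns on, and with $\bar e_{k'}$ it turns on $\ell_k$. The literal $\ell_k$ then stays on for the rest of the pulse.

**The walk.** Use $v$ pulses to turn on the literals of $\mathbf s$, and wait at the bottom. Then $U$, all $C_i$, $V$ and $G$ turn on.

Now follow the walk, applying pulse $k$ when a step makes $\ell_k$ true. No clause is a tautology, so each clause contains a literal that is true both before and after the step. That literal stays on during the pulse. Hence all $C_i$, and with them $V$ and $G$, stay on.

At the end of the walk, the literals of $\mathbf f$ are on, so $F$ turns on. By (3),
$$g_H\ge0.45\,\Omega(1-\zeta)-\Omega/4,$$
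so $H$ turns on. Then $g_i\ge0.9\,\Omega(1-\zeta)-nL^2$ for all $i\ne H$, and every market turns on. We set $T=0$, and the schedule escapes by Lemma 1(c). ∎

### A.3 Omitted Proofs: Theorem 2(ii)

The neighborhood of the lock-in is given by $y_i(0)\le-L^2$ for all $i$. Take $\theta(0)=1$, so that $q(0)\le-L^2$. Fix an escaping schedule with $r$ pulses and peak at most $R$. Then $\theta\le R$.

Call a market *awake* if $q_i\ge-L$, and *asleep* otherwise. Whenever $q_i\le-L$, we have $z_i\le\zeta$. A market *wakes* at a time when $q_i=-L$ and $q_i'\ge0$. At such a time, $g_i\ge-L$. Since $q$ is continuously differentiable, a market that is asleep and later awake must wake in between.

Let $\tau^*$ be the first time at which $F$ or $H$ is awake. It is finite by Lemma 1(c). **All times below lie in $[0,\tau^*]$**, so the upper bound in (4) applies. By (3),
$$g_H\le\Omega\zeta+0.01\,\Omega-\Omega/4+1<-L.$$
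Thus $H$ stays asleep, and it is $F$ that wakes at $\tau^*$.

**Lemma 3 (Gates fall asleep quickly).** *Let $u=[d;I]$ be a gate.*

(a) *When $u$ wakes, at least $d$ of its inputs other than $u$ are awake.*

(b) *If $u$ is awake at time $\tau$, then at some time in $[\tau-2,\tau]$ at least $d$ of its inputs are awake.*

*Proof.* If fewer than $d$ inputs have $z_j>\zeta$, then
$$g_u\le L^2(n\zeta-1)+2L+L^{-2}\le-L^2+3L.$$
This gives (a), because $z_u\le\zeta$ when $u$ wakes.

For $\tau<2$, part (b) follows from (a), since $u$ starts asleep. Let $\tau\ge2$. Every gate has $|I|-d\le3$, so $q_u\le4L^2$ at all times. If (b) failed, we would have $q_u(\tau)\le-L^2+3L+5L^2e^{-2}<-L$, a contradiction. ∎

**Lemma 4 (Exclusion).**

(a) *When $c_j$ wakes, $\theta>T_j$. When $\bar c_j$ wakes, $\theta<T_j$. Moreover, $q_{c_j}+q_{\bar c_j}<-2L$ at all times.*

(b) *For every mirror pair of gates, and for every pair $(e_k,e_{k+1})$ with $k$ odd, the sum of the two $q$-values is always at most $-L^2/2$.*

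*In particular, the two members of any of these pairs are never awake together.*

*Proof.* By (4), $q_P\le-1+L^{-2}$ and $q_{\bar P}\le1+L^{-2}$. With (8), this gives
$$g_{c_j}\le L^2(\rho(\theta)-\rho_j)-2L+2,\qquad g_{\bar c_j}\le L^2(\rho_j-\rho(\theta))-2L+2.$$
The claims about waking follow. Adding the two bounds gives $q_{c_j}+q_{\bar c_j}\le-4L+4$, which completes (a).

For (b), note that $q_u+q_{\bar u}\le0$ implies $z_u+z_{\bar u}\le1$. We proceed through layers 3, 4 and 5. Let $(u,\bar u)$ be a mirror pair. If $z_j+z_{\bar j}\le1$ for every input $j$ of $u$, then
$$g_u+g_{\bar u}\le-L^2+4L+2L^{-2}\le-L^2/2.$$
For inputs in lower layers, the hypothesis holds by (a) and induction. For the input $u$ itself, it holds as long as $q_u+q_{\bar u}\le0$. During that time, the displayed bound keeps this sum at most $-L^2/2$, so the sum never reaches $0$.

Finally, $e_k$ has the input $c_{-k}$, and $e_{k+1}$ has the input $\bar c_{-k}$. Their eight inputs therefore sum to at most $7$, and the same bound holds for $g_{e_k}+g_{e_{k+1}}$. ∎

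**Lemma 5 (Variables change slowly).** *If a literal is awake at time $\tau$, then its complement is asleep throughout $[\tau,\tau+8]$.*

*Proof.* Let $\ell$ be the complement. By Lemma 4, $q_\ell(\tau)\le-L^2/2+L$. While $\ell$ is asleep, $g_\ell\le L^2\zeta+2L+L^{-2}\le3L$. Up to its next waking time, therefore,
$$q_\ell(\tau+s)\le3L-\tfrac12L^2e^{-s}.$$
The right side is below $-L$ for $s\le8$, because $L\ge10^6>8e^8$. ∎

**Extracting the walk.** Apply Lemma 3(a) to $F$. At $\tau^*$, the guard $G$ and all literals of $\mathbf f$ are awake. Let $\tau_0$ be the supremum of the times at which $G$ is asleep. Then $G$ wakes at $\tau_0$ and is awake on $[\tau_0,\tau^*]$.

By Lemma 3(a), $U$ is awake at $\tau_0$. By Lemma 3(b), all literals of $\mathbf s$ are awake at some time in $[\tau_0-2,\tau_0]$.

For $\tau\in[\tau_0,\tau^*]$, let $\pi(\tau)$ be the assignment that makes true, for each variable, its most recently awake literal. By Lemma 5, every literal that was awake at some time in $[\tau-8,\tau]$ is true in $\pi(\tau)$. So $\pi(\tau_0)=\mathbf s$ and $\pi(\tau^*)=\mathbf f$. Lemma 5 also shows that $\pi$ changes finitely often.

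We claim that, for each $\tau\in[\tau_0,\tau^*]$,
$$\text{every clause has a literal that is awake at some time in }[\tau-6,\tau]. \tag{9}$$
Indeed, Lemma 3(b) for $G$ shows that $U$ or $V$ is awake at some time in $[\tau-2,\tau]$. In the first case, apply the lemma to $U$ and use that $\mathbf s$ satisfies $\Phi$. In the second case, apply it to $V$ and then to each $C_i$. This proves (9), so every $\pi(\tau)$ is a solution.

Suppose that a set $X$ of variables changes at a time $\tau>\tau_0$. No literal of these variables is awake in $[\tau-8,\tau)$. For the old literals, this is Lemma 5. A new literal that was awake in this interval would already be true just before $\tau$.

By (9) at a time just before $\tau$, each clause is therefore satisfied by a variable outside $X$. So the variables of $X$ can be changed one at a time without leaving the set of solutions. This turns $\pi$ into a walk from $\mathbf s$ to $\mathbf f$.

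**Counting pulses.** Say that two markets *take $J$ turns* if they are awake alternately at $J$ increasing times. If they are never awake together, they then wake alternately at $J-1$ increasing times.

Suppose that the variable with literals $\ell_k,\ell_{k+1}$, where $k$ is odd, changes $J$ times. These literals take $J+1$ turns. Lemmas 3(a) and 4 give, in succession:

- $e_k$ and $e_{k+1}$ take $J$ turns;
- $c_{-k}$ and $\bar c_{-k}$ take $J-1$ turns;
- $\theta-T_{-k}$ has alternating signs at $J-2$ increasing times.

So $\theta$ has at least $J-3$ monotone pieces. By Lemma 1(d), $J\le4r+3$. ∎

### A.4 Omitted Proofs: Section 6

*Proof of Theorem 3.* We return to the original units. Put
$$\kappa=1/\lceil10/\varepsilon\rceil,\qquad h=\kappa^2/4,\qquad \Delta=-\ln(1-h).$$
Let $\Psi(q,\theta)=g(\sigma(q/\theta))$ for the costs $\gamma$. This map is non-decreasing in $q$ and lies between $\gamma-1$ and $\gamma+1$. It is not uniformly continuous as $\theta\to0$, but it satisfies
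$$\Psi(q+\kappa,\tilde\theta)\ge\Psi(q,\theta)-2\kappa\qquad\text{whenever }\theta,\tilde\theta>0\text{ and }|\theta-\tilde\theta|\le\kappa^2. \tag{10}$$

To prove (10), it is enough to show $\sigma((q_j+\kappa)/\tilde\theta)\ge z_j-\kappa$, where $z_j=\sigma(q_j/\theta)$. This is trivial if $z_j\le\kappa$. Otherwise, let $l=\sigma^{-1}(\min\{z_j,1-\kappa\})$. Then $|l|\le1/\kappa$ and $q_j\ge\theta l\ge\tilde\theta l-\kappa$, which gives the claim.

**A finite graph.** The vertices are pairs $(p,\vartheta)$ such that:

- the entries of $p-\gamma$ are multiples of $h^2$ in $[-1,2]$, and they agree for markets with equal rows of $A$;
- $\vartheta\in(0,\bar T]$ is a multiple of $h^2\bar T$.

There are $(2/\varepsilon)^{O(d)}$ vertices. For each vertex, use a fixed rounding rule to choose a vector $p^+$ of the same form with
$$\big\|p^+-(1-h)p-h\big(\Psi(p+2\kappa,\vartheta)+3\kappa\big)\big\|_\infty\le h^2. \tag{11}$$
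This is possible because $\Psi_i-\gamma_i$ lies in $[-1,1]$ and depends on $i$ only through row $i$ of $A$. For rational data, $p^+$ can be computed in polynomial time.

Draw an edge from $(p,\vartheta)$ to every vertex $(p^+,\vartheta^+)$ such that
$$|\vartheta^+-(1-h)\vartheta-hT|\le h^2\quad\text{for some }T\in[0,\bar T]. \tag{12}$$
A *winning path* leads from $(\gamma-1,\bar T)$ to a vertex with $p\ge0$.

**If $\bar T$ is sufficient for $\gamma$, there is a winning path.** Take an escaping trajectory with peak at most $\bar T$ from $(q,\theta)=(\gamma-1,\bar T)$. Let $\vartheta_k$ be $\theta(k\Delta)$ rounded up to the grid. These numbers satisfy (12), with $T$ a weighted average of the schedule over the step. They therefore define a path $(p_k,\vartheta_k)$.

We show by induction that $q(k\Delta)\le p_k$. During the next $\Delta$ units of time,
$$q\le p_k+2h\le p_k+\kappa,\qquad |\theta-\vartheta_k|\le h+h^2\le\kappa^2.$$
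By (10), $\Psi(q,\theta)\le\Psi(p_k+2\kappa,\vartheta_k)+2\kappa$ during this time. Integrating (2) and using (11) with $h^2\le h\kappa$ gives $q((k+1)\Delta)\le p_{k+1}$. By Lemma 1(c), eventually $p_k\ge0$.

**A winning path gives an escaping schedule for $\gamma+\varepsilon$.** Start from any interior state, with $\theta(0)=\bar T$. Now $q'=\Psi(q,\theta)+\varepsilon-q$. Hold $T=\bar T$ until $q\ge\gamma-1+4\kappa$, which happens because $\varepsilon\ge10\kappa$, and restart the clock.

For each edge of the path, hold a level $T$ from (12) for time $\Delta$. The rounding errors in (12) are damped by a factor $1-h$ per step, so $|\theta(k\Delta)-\vartheta_k|\le h$. Hence $|\theta-\vartheta_k|\le2h\le\kappa^2$ throughout step $k$.

We show by induction that $q(k\Delta)\ge p_k+4\kappa$. During step $k$, we have $q\ge p_k+4\kappa-4h\ge p_k+3\kappa$. By (10) and (11),
$$\begin{aligned}
q((k+1)\Delta)&\ge(1-h)(p_k+4\kappa)+h\big(\Psi(p_k+2\kappa,\vartheta_k)-2\kappa+\varepsilon\big)\\
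&\ge p_{k+1}+4\kappa+h(\varepsilon-10\kappa)\\
&\ge p_{k+1}+4\kappa .
\end{aligned}$$
At the end of the path, $q\ge0$. We set $T=0$, and the schedule escapes.

A shortest winning path repeats no vertex, which proves (i). For (ii), accept exactly when a winning path exists. Vertices have descriptions of polynomial length, and edges can be tested in polynomial time. Savitch's theorem gives the space bound, and breadth-first search gives the time bound. ∎
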